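\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Core}{Core}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{\bf Fair Combinatorial Auctions with Complements:\\ Exact Lorenz Dominance at Three-Quarters Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When goods are complements, the core of a combinatorial auction need not contain a Lorenz-dominant vector. We ask how much stability must be given up to divide the surplus at least as equally as every core outcome does. We show that, with one seller and arbitrary monotone valuations, some efficient outcome Lorenz dominates the entire core and gives every coalition at least three quarters of its value. No larger constant is possible. The bound is a case of a sharp formula that also covers production costs and gives full stability when buyers are substitutes. If stability must be exact, a single core outcome gives the $k$ richest players at most $4/3$ of their minimum over the core, for every $k$; this is also sharp. With $d$ sellers who have no costs, and a nonempty core, the optimal stability guarantee is asymptotically $2/\sqrt d$. Valuations are taken as known throughout.
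\end{abstract}

\noindent\textsc{Keywords:} Combinatorial auctions; Lorenz dominance; approximate core; complementarities; core-selecting payments.

\section{Introduction}\label{sec:intro}

A seller has three licences, \textsf{a}, \textsf{b} and \textsf{c}. Buyer 1 values \textsf{a} at 4 or the pair \textsf{bc} at 7. Buyer 2 values \textsf{c} at 1. Buyer 3 values \textsf{b} at 7 or the pair \textsf{ac} at 9. It is efficient to give each buyer one licence, which creates a surplus of 12. Table~\ref{tab:example} lists three ways to divide it.

\begin{table}[!htb]
\centering
\caption{Three divisions of the surplus in a package auction}\label{tab:example}
\smallskip
\begin{tabular}{lcccc}
\toprule
Payoffs to & \multicolumn{3}{c}{Total payoff of the} & Lowest share of its value\\
(seller, 1, 2, 3) & poorest & two poorest & three poorest & that a coalition receives\\
\midrule
$(4.5,\,2.5,\,0.5,\,4.5)$ & 0.5 & 3 & 7.5 & 1\\
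$(5,\,2,\,1,\,4)$ & 1 & 3 & 7 & 1\\
$(4.5,\,2,\,1,\,4.5)$ & 1 & 3 & 7.5 & $13/14$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize The auction and the first two divisions are from \citet[Example 3]{maniyar2026}.\par}
\end{table}

\noindent The first two divisions are stable: they lie in the core, so no coalition gains from a side deal. The most that a stable division can give the one, two and three poorest players is 1, 3 and 7.5 respectively, and none reaches all three numbers. There is therefore no fairest stable division. The third division does reach all three, so it Lorenz dominates the whole core. It is also nearly stable. Only the seller and buyer 1 can object, and they receive 6.5 of the 7 they could earn alone. This paper asks whether that is a general phenomenon. In an arbitrary combinatorial auction, how much stability does it cost to be at least as fair as every stable outcome? We show that the worst-case cost is exactly one quarter.

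The question comes from \citet{maniyar2026}, who shows that the cost is zero when buyers are substitutes. The core then contains a Lorenz-dominant vector, in which the seller and the buyers share a common payoff level and each buyer is capped at her marginal contribution. But buyers are substitutes precisely when the Vickrey--Clarke--Groves (VCG) outcome is already stable \citep{bikhchandani2002}. Package bidding and core-selecting payments were introduced for the other case.

There the same formula can fail badly. Suppose that $q\geq2$ buyers each value a different good at 1, and that another buyer values the package of all $q$ goods at $q-1$. The formula gives the seller and the package buyer less than 1 in total, although they can earn $q-1$ together. Nor does a guarantee follow from general properties of the core. In Section~\ref{sec:sellers} we exhibit markets with nonempty cores in which every division that Lorenz dominates the core leaves some coalition an arbitrarily small share of its value.

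\paragraph{First contribution.} Every combinatorial auction with one seller has an efficient outcome that Lorenz dominates every core outcome and gives every coalition at least $3/4$ of its value (Theorem~\ref{thm:main}). Valuations need only be normalised and monotone, and the numbers of buyers and goods are unrestricted. The fairness comparison is exact, so a planner who maximises any symmetric concave welfare function weakly prefers this outcome to every stable one. Each buyer pays at least her VCG payment and at most her value. Revenue is at least the minimum core revenue, and no coalition of the seller with losing bidders can gain at all.

The constant is one value of a general formula. We define a number $D\geq0$, the \emph{gap} of the game, and prove the guarantee
\[
\beta(D)=1-\left(\frac{\sqrt D}{1+\sqrt D}\right)^{2}.
\]
When buyers are substitutes, $D=0$ and we recover Maniyar's vector. In every auction, $D\leq1$ and so $\beta(D)\geq3/4$. Larger gaps can arise when the seller has production costs, and the formula covers them too.

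\paragraph{Second contribution.} The formula is best possible at every gap, and we determine the entire worst-case trade-off between stability and fairness (Theorem~\ref{thm:sharp}). At its other end, every auction has a fully stable outcome in which, for every $k$, the $k$ richest players receive at most $4/3$ of what the $k$ richest receive in any stable outcome. Neither $3/4$ nor $4/3$ can be improved, even if only one buyer bids on packages.

\paragraph{Does it matter that there is one seller?} It does. Suppose that $d$ sellers own the goods and have no costs, and that the core is nonempty. The best stability guarantee then lies between $2/(\sqrt d+5)$ and $2/\sqrt d$ (Theorem~\ref{thm:sellers}). The upper bound uses identical goods and no complementarities. Thus complementarity has a bounded cost, whereas dispersed ownership does not.

All our results concern the division of a known surplus. Applied to bids, they define payment rules in the same way as core-selecting rules are defined. We make no claim about bidding incentives.

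\paragraph{Organisation.} Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:main} presents the results for one seller, and Section~\ref{sec:sellers} the result for several. Appendices~\ref{app:main}, \ref{app:sharp} and~\ref{app:sellers} prove the three theorems.

\section{Related literature}\label{sec:literature}

\noindent\textbf{Existence of Lorenz-dominant vectors.} \citet{dutta1989} prove existence in the core of a convex game. The closest paper to ours, \citet{maniyar2026}, proves it for auctions in which buyers are substitutes and shows that it can fail otherwise. For general games, \citet{arin2001} and \citet{hougaard2001} keep exact stability and study undominated or lexicographic selections. We keep dominance and measure the loss of stability. We use two elementary properties of the auction core from \citet{maniyar2026}, restated in Lemma~\ref{lem:basic}, and the standard device of raising the lowest payoffs to a common level. The new step is the choice of the payoff floors from which this levelling starts.

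\noindent\textbf{Payments in combinatorial auctions.} \citet{day2007}, \citet{day2008} and \citet{day2012} select core outcomes of minimum revenue, which maximise the buyers' total payoff. \citet{cheng2023} show that this can leave all but two winners with nothing, and propose the buyers' leximin core outcome. With $w$ winners, that outcome can give the buyers only about $4/w$ of their largest total. Corollary~\ref{cor:buyers} shows that one $3/4$-stable outcome does at least as well as both rules on their own criteria.

\noindent\textbf{Approximate fairness and approximate stability.} \citet{kumar2006} and \citet{goel2006} study solutions that approximate many fairness objectives at once. Our measure of approximate fairness comes from this literature. For general polyhedra no constant factor is available: it can grow as the square root of the dimension \citep{gupta2023}. The multiplicative relaxation of the core follows \citet{faigle1993}. Related trade-offs between equity and approximate core stability are studied by \citet{peters2020}, for the Pigou--Dalton principle in committee elections, and by \citet{qin2026}, for approximate envy-freeness in matching. We know of no earlier constant stability guarantee for divisions that Lorenz dominate the core of a general auction.

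\section{The combinatorial auction model}\label{sec:model}

\subsection{Valuations and the induced game}

There is a seller $s$ with a finite set $G$ of goods, which are worth nothing to her, and a set $B$ of $n$ buyers. Put $N=\{s\}\cup B$. Buyer $i$ has quasilinear utility and a nondecreasing valuation $v_i:2^G\to\R_+$ with $v_i(\varnothing)=0$. For $S\subseteq B$, let $U(S)$ be the largest total value of an assignment of disjoint bundles to the buyers in $S$. The value of a coalition $C\subseteq N$ is
\begin{equation}\label{eq:game}
W(C)=\begin{cases}U(C\cap B)&\text{if }s\in C,\\0&\text{otherwise.}\end{cases}
\end{equation}

More generally, we call \eqref{eq:game} a \emph{one-seller game} whenever $U$ is nondecreasing and $U(\varnothing)=0$. This includes a seller with production costs and, with the roles reversed, procurement by a single purchaser. We reserve the word \emph{auction} for the model without costs. We assume $W(N)>0$ throughout, since otherwise there is nothing to divide.

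Write $x(C)=\sum_{j\in C}x_j$ and $z^+=\max\{z,0\}$. A \emph{division} is a vector $x\in\R_+^N$ with $x(N)=W(N)$. The core, $\Core(N,W)$, consists of the divisions with $x(C)\geq W(C)$ for every $C$. It is compact and convex. In a one-seller game it contains the division that gives everything to the seller.

Player $j$'s marginal contribution is $m_j=W(N)-W(N\setminus\{j\})$. In an auction, fix an efficient allocation $X^*$. A division $x$ is realised by choosing $X^*$ and charging buyer $i$ the amount $v_i(X_i^*)-x_i$. VCG corresponds to $x_i=m_i$ for all buyers. Deleting buyer $i$'s bundle from $X^*$ leaves a feasible allocation, so
\begin{equation}\label{eq:nodeficit}
m_i\leq v_i(X_i^*)\qquad\text{and hence}\qquad \pi_s^{VCG}=W(N)-\sum_{i\in B}m_i\geq0 .
\end{equation}
Buyers are \emph{substitutes} if $W(N)-W(N\setminus S)\geq\sum_{i\in S}m_i$ for every $S\subseteq B$, or equivalently if the VCG division is in the core. We do not assume this.

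\subsection{Fairness and approximate stability}

A division $x$ \emph{Lorenz dominates} a division $y$ if, for every $k$, the $k$ smallest components of $x$ have at least as large a sum as those of $y$. For $x\in\R_+^N$, let $M_k(x)$ be the sum of its $k$ largest components, and let
\[
\Delta_t(x)=\sum_{j\in N}(x_j-t)^+
\]
be the total payoff held above the level $t$.

\begin{fact}[see \citealp{marshall2011}, Chapter 4]\label{fact:lorenz}
For $x,y\in\R_+^N$, we have $M_k(x)\leq M_k(y)$ for every $k$ if and only if $\Delta_t(x)\leq\Delta_t(y)$ for every $t\geq0$. If $x$ and $y$ are divisions, both conditions say that $x$ Lorenz dominates $y$.
\end{fact}

Indeed, $M_k(x)=\min_{t\geq0}\{kt+\Delta_t(x)\}$ and $\Delta_t(x)=\max_{0\leq k\leq|N|}\{M_k(x)-kt\}$.

\begin{definition}
A division $x$ is \emph{fair} if it Lorenz dominates every core vector. For $\gamma\geq1$, it is \emph{$\gamma$-fair} if $M_k(x)\leq\gamma M_k(y)$ for every $k$ and every core vector $y$. It is \emph{$\alpha$-stable} if $x(C)\geq\alpha W(C)$ for every $C\subseteq N$.
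\end{definition}

Thus fair means $1$-fair, and a Lorenz-dominant core vector is a division that is fair and $1$-stable. An $\alpha$-stable division cannot be blocked if arranging a side deal uses up a fraction $1-\alpha$ of its value.

\section{Fair Auctions without Substitutes}\label{sec:main}

Our result is stated in terms of two numbers. The \emph{level} of a one-seller game is the least that the richest player can receive in a stable division,
\[
\sigma=\min_{y\in\Core(N,W)}\ \max_{j\in N}y_j\ \geq\ \frac{W(N)}{n+1}.
\]
Its \emph{gap} is
\begin{equation}\label{eq:gap}
D=\frac{\sigma+\sum_{i\in B}\min\{\sigma,m_i\}-W(N)}{\sigma}.
\end{equation}
The numerator is the deficit from paying the seller $\sigma$ and each buyer $\min\{\sigma,m_i\}$, as in Maniyar's formula. The gap is nonnegative, and it is zero when buyers are substitutes (Lemma~\ref{lem:revenue}). In an auction, \eqref{eq:nodeficit} gives
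\begin{equation}\label{eq:gapbound}
D\leq1-\pi_s^{VCG}/\sigma\leq1 .
\end{equation}
Finally, define
\begin{equation}\label{eq:beta}
\beta(D)=1-\theta^2,\qquad\text{where}\quad\theta=\frac{\sqrt D}{1+\sqrt D}.
\end{equation}
This function is positive and decreasing, with $\beta(0)=1$ and $\beta(1)=3/4$.

\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Every combinatorial auction has a division that Lorenz dominates every core vector and is $3/4$-stable.

More precisely, take any one-seller game with level $\sigma$ and gap $D$, and let $\beta=\beta(D)$. There are a core vector $\bar y$ and a number $\tau\in[0,\sigma]$ such that
\begin{equation}\label{eq:formula}
x_s=\sigma,\qquad x_i=\max\big\{\beta\bar y_i,\ \min\{\tau,m_i\}\big\}\quad\text{for every }i\in B
\end{equation}
defines a division with the following properties:
\begin{enumerate}[label=(\roman*)]
\item $x$ Lorenz dominates every core vector;
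\item $x_j\geq\beta\bar y_j$ for every $j\in N$, and so $x$ is $\beta$-stable;
\item $x_i\leq\min\{\sigma,m_i\}$ for every buyer $i$.
\end{enumerate}
\end{theorem}

Formula~\eqref{eq:formula} gives each buyer a floor as well as a cap. The floors protect coalitions, and whatever remains goes to the poorest buyers until they reach their caps. If $D=0$, property (iii) and \eqref{eq:gap} force $x_i=\min\{\sigma,m_i\}$, and property (ii) places $x$ in the core. This is the existence result of \citet{maniyar2026}. By \eqref{eq:gapbound}, the guarantee also improves with VCG revenue. For instance, it is at least $15/16$ whenever VCG raises $8\sigma/9$ or more.

The seller does not pay for the added fairness. Her payoff $\sigma$ is the revenue of a core vector (Lemma~\ref{lem:revenue}), so it is at least the minimum core revenue. That core vector gives nothing to losing bidders, whose marginal contributions are zero. Hence $\sigma\geq W(\{s\}\cup S)$ for every set $S$ of losers, and no coalition of this kind can block $x$.

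\paragraph{Proof idea.} Consider an auction with $D=1$. For each ceiling $t\leq\sigma$, take the core outcome of least revenue in which no buyer keeps more than $t$. A fair division must give the buyers as much below the level $t$ as this outcome does, for every $t$ at once. The difficulty is that different ceilings may call for charging different buyers. These outcomes are linked, however, because whatever a lower ceiling removes from the VCG payoffs must reappear as revenue. Using this link, we show that just two ceilings suffice. We mix their outcomes so as to remove as much as possible from the top while raising at most $4\sigma/3$. The mixture is $\bar y$. After it is scaled by $3/4$, it holds no more above any level than any core vector does. We then set the seller's payoff to $\sigma$ and give the remainder to the poorest buyers. Appendix~\ref{app:main} contains the proof.

Much of the auction literature compares only the buyers' payoffs. The same construction applies to that comparison.

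\begin{corollary}\label{cor:buyers}
Every combinatorial auction has a $3/4$-stable division $x$ in which the seller receives exactly the minimum core revenue, $x_i\leq m_i$ for every buyer, and, for every $k\leq n$, the $k$ poorest buyers receive at least as much in total as the $k$ poorest buyers in any core vector.
\end{corollary}

\begin{remark}[The most stable fair division]\label{rem:lp}
A particular auction may allow more than $\beta(D)$. Let $M_k^*$ be the minimum of $M_k$ over the core, and consider the linear program that maximises $\alpha\geq0$ over divisions $x$ subject to
\[
\alpha W(C)\leq x(C)\leq M^*_{|C|}\quad(\varnothing\neq C\subseteq N),\qquad x_i\leq m_i\quad(i\in B).
\]
By Theorem~\ref{thm:main} its value is at least $3/4$. The value is $1$ exactly when the core has a Lorenz-dominant vector, and the program then returns such a vector. A violated upper bound is found by sorting. As in \citet{day2007}, a violated lower bound is found by solving winner determination for the valuations $(\alpha v_i-x_i)^+$. Each $M_k^*$ is the value of a linear program with the same two kinds of constraint. For rational values, the equivalence of separation and optimisation \citep{grotschel1988} therefore gives a polynomial-time algorithm with a winner-determination oracle.
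\end{remark}

\subsection{Can three quarters be improved?}

It cannot, and neither can $\beta(D)$ at any other gap. A planner can obtain more stability only by accepting proportionally more concentration at the top.

\begin{theorem}\label{thm:sharp}
Fix $D>0$ and let $\beta=\beta(D)$.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma\in[1,1/\beta]$, every one-seller game with gap at most $D$ has a $\gamma$-fair and $\gamma\beta$-stable division.
\item For every $\varepsilon>0$ there is a one-seller game with gap exactly $D$ in which every $\gamma$-fair and $\alpha$-stable division satisfies $\alpha\leq\gamma(\beta+\varepsilon)$. If $D\leq1$, the game is an auction in which all buyers but one want at most a single good.
\end{enumerate}
In particular, for $0\leq\alpha\leq1\leq\gamma$, every combinatorial auction has a $\gamma$-fair and $\alpha$-stable division if and only if $\alpha\leq3\gamma/4$.
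\end{theorem}

With $\alpha=1$, every auction has a $4/3$-fair core vector. That vector minimises every symmetric monotone norm over the core to within a factor $4/3$, because a bound for all the sums $M_k$ implies the same bound for all such norms \citep{goel2006}.

The worst auction is simple. Many large buyers have values totalling 2, and far more numerous small buyers have values totalling 1. Each wants a different good. A losing bidder offers 1 for all the small buyers' goods together with any half of the large buyers' goods. One stable outcome charges only the small buyers, and gives the seller 1. Another charges only the large buyers, and gives the seller 2. To Lorenz dominate the first, a division can give the seller at most 1. To dominate the second, it can give the seller and the large buyers at most about 2 in total. The seller, the losing bidder and the poorer half of the large buyers then receive at most about $3/2$, although they can earn 2. Appendix~\ref{app:sharp} makes this precise.

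\section{Markets with Several Sellers}\label{sec:sellers}

A \emph{market with $d$ sellers} has the same buyers as an auction, but its goods are partitioned among a set $\mathcal S$ of $d$ sellers, to whom they are worth nothing. Now $N=\mathcal S\cup B$, and $W(C)$ is the largest value obtainable by assigning the goods of the sellers in $C$ to the buyers in $C$. Fairness and stability are defined as before. The core may be empty, in which case there is no benchmark to dominate, so we assume that it is not.

\begin{theorem}\label{thm:sellers}
Let $d\geq1$.
\begin{enumerate}[label=(\roman*)]
\item Every market with $d$ sellers and a nonempty core has a fair division that is $2/(\sqrt d+5)$-stable and gives no player more than her marginal contribution.
\item Some market with $d$ sellers, identical goods, nonincreasing marginal values and a nonempty core has no fair division that is $2/\sqrt d$-stable.
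\end{enumerate}
\end{theorem}

The guarantee still does not depend on the buyers or their valuations. It does vanish as the number of sellers grows, and the two bounds agree asymptotically. Part (ii) also shows that Theorem~\ref{thm:main} has no counterpart, with any positive constant, for all games with nonempty cores.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a one-seller game. We first describe the cheapest stable outcomes under a payoff ceiling. We then choose two ceilings and build the division from them.

\subsection{Revenue under a ceiling}

The first lemma restates the Cap and Transfer Lemmas of \citet{maniyar2026}; the cap is due to \citet{ausubel2002}.

\begin{lemma}\label{lem:basic}
Let $y$ be a core vector. Then $y_i\leq m_i$ for every buyer. If some buyers' payoffs are lowered to nonnegative amounts and the difference is given to the seller, the result is again a core vector.
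\end{lemma}

\begin{proof}
We have $y_i=W(N)-y(N\setminus\{i\})\leq m_i$. The transfer does not reduce the payoff of any coalition containing the seller, and all other coalitions have value zero.
\end{proof}

For $t\geq0$, define
\[
R(t)=\min\{y_s:\ y\in\Core(N,W),\ y_i\leq t\text{ for every }i\in B\},
\]
and let $y^t$ attain the minimum. Then $R(0)=W(N)$. Since $y_i^t\leq\min\{t,m_i\}$,
\begin{equation}\label{eq:Rlower}
R(t)\geq W(N)-\sum_{i\in B}\min\{t,m_i\}.
\end{equation}
Cutting the buyers' payoffs in a core vector down to $t$ and using Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:Rupper}
R(t)\leq y_s+\sum_{i\in B}(y_i-t)^+\qquad\text{for every }y\in\Core(N,W).
\end{equation}

\begin{lemma}\label{lem:revenue}
The function $R$ is continuous and nonincreasing, and $R(\sigma)=\sigma$. The gap is nonnegative, and it is zero if buyers are substitutes.
\end{lemma}

\begin{proof}
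For $t<t'$, the definition of $R$ and \eqref{eq:Rupper} with $y=y^{t'}$ give $R(t')\leq R(t)\leq R(t')+n(t'-t)$. So $R(t)-t$ is continuous and strictly decreasing, and has a unique zero $t^*$. The largest component of $y^{t^*}$ is $t^*$, whence $\sigma\leq t^*$. A core vector with largest component $\sigma$ shows that $R(\sigma)\leq\sigma$, whence $\sigma\geq t^*$.

Inequality \eqref{eq:Rlower} at $t=\sigma$ now says that the gap is nonnegative. If buyers are substitutes, the VCG division is in the core. Applying \eqref{eq:Rupper} to it shows that \eqref{eq:Rlower} is an equality, so the gap is zero.
\end{proof}

\subsection{Two ceilings suffice}

The next lemma is the source of the constant. It concerns only a pair of real functions.

\begin{lemma}[Two-Ceiling Lemma]\label{lem:two}
Let $\rho,D>0$ and $\beta=\beta(D)$. Let $u,R:[0,c]\to\R$ be continuous, with $u(c)=0$, $R(c)=\rho$ and
\begin{equation}\label{eq:hyp}
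R(t)\geq\max\{\rho,\ u(t)+(1-D)\rho\}\qquad\text{for every }t\in[0,c].
\end{equation}
Then there is a random variable $T$, taking at most two values in $[0,c]$, such that $\beta\,\E[R(T)]\leq\rho$ and
\begin{equation}\label{eq:two}
\rho+\beta\,\E\big[(u(t)-u(T))^+\big]\leq R(t)\qquad\text{for every }t\in[0,c].
\end{equation}
\end{lemma}

\begin{proof}
Dividing $u$ and $R$ by $\rho$, we may assume that $\rho=1$. Let $A\subseteq\R^2$ be the convex hull of the curve $\{(u(t),R(t)):t\in[0,c]\}$. It is compact. Choose $(\bar u,\bar R)\in A$ to maximise the first coordinate subject to the second being at most $1/\beta$. The point $(0,1)\in A$ satisfies this constraint strictly.

Suppose first that $\bar u=\max_tu(t)$. Then $(\bar u,\bar R)$ is an average of points of the curve that all maximise $u$, and one of them has $R(t_0)\leq1/\beta$. Take $T=t_0$. The expectation in \eqref{eq:two} is zero, and \eqref{eq:hyp} finishes the proof.

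Suppose now that $\bar u<\max_tu(t)$. By Slater's condition there is a multiplier $\lambda\geq0$ such that $(\bar u,\bar R)$ maximises $z-\lambda r$ over $(z,r)\in A$, and $\lambda(\bar R-1/\beta)=0$. Since $\bar u$ is not maximal, $\lambda>0$ and $\bar R=1/\beta$. Put $\xi=1/\lambda$ and
\[
\ell(z)=\frac1\beta+\xi(z-\bar u).
\]
Then
\begin{equation}\label{eq:line}
R(t)\geq\ell(u(t))\qquad\text{for every }t\in[0,c].
\end{equation}
The point $(\bar u,\bar R)$ lies on the graph of $\ell$. It is therefore an average of points of the curve on that line, and so of at most two of them. Let $T$ be the corresponding random parameter, and let $z_1\leq\bar u\leq z_2$ be the smallest and largest values of $u(T)$. We have $\E[u(T)]=\bar u$, $\E[R(T)]=1/\beta$ and $R(T)=\ell(u(T))$. Taking $t=c$ in \eqref{eq:line} gives
\begin{equation}\label{eq:ubar}
\bar u\geq\frac{1-\beta}{\beta\xi}.
\end{equation}

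Define the convex function $\phi(z)=1+\beta\,\E[(z-u(T))^+]$. Fix $t$ and write $z=u(t)$. We must show that $\phi(z)\leq R(t)$.

\smallskip\noindent\textbf{Case 1:} $z\leq z_1$. Then $\phi(z)=1\leq R(t)$.

\smallskip\noindent\textbf{Case 2:} $z\geq z_2$. Then $z\geq\bar u$ and $\phi(z)=1+\beta(z-\bar u)$. If $\xi\geq\beta$, we have $\phi(z)\leq\ell(z)\leq R(t)$. If $\xi<\beta$, combine \eqref{eq:hyp} and \eqref{eq:line} with the positive weights $\beta-\xi$ and $1-\beta$:
\[
(1-\xi)R(t)\geq(\beta-\xi)(z+1-D)+(1-\beta)\ell(z).
\]
The coefficient of $z$ on the right is $(1-\xi)\beta$. It cancels when we subtract $(1-\xi)\phi(z)$, leaving
\[
(1-\xi)\big(R(t)-\phi(z)\big)\geq(\beta-\xi)\left[\bar u+\frac{(1-\beta)^2}{\beta(\beta-\xi)}-D\right].
\]
Recall that $1-\beta=\theta^2$. By \eqref{eq:ubar} and then the Cauchy--Schwarz inequality,
\[
\bar u+\frac{(1-\beta)^2}{\beta(\beta-\xi)}
\geq\frac{\theta^2}{\beta}\left(\frac1\xi+\frac{\theta^2}{\beta-\xi}\right)
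\geq\frac{\theta^2(1+\theta)^2}{\beta^2}
=\frac{\theta^2}{(1-\theta)^2}=D .
\]
Hence $\phi(z)\leq R(t)$.

\smallskip\noindent\textbf{Case 3:} $z_1<z<z_2$. Cases 1 and 2, applied to the two values of $T$, give $\phi(z_1)\leq\ell(z_1)$ and $\phi(z_2)\leq\ell(z_2)$. Since $\phi$ is convex and $\ell$ is affine, $\phi(z)\leq\ell(z)\leq R(t)$.
\end{proof}

\subsection{Constructing the division}

We allow an arbitrary highest ceiling $c$, so as to obtain Theorem~\ref{thm:main} and Corollary~\ref{cor:buyers} together.

\begin{proposition}\label{prop:construct}
Let $c\geq0$ and $\rho=R(c)$. Let $D\geq0$ be any number with
\begin{equation}\label{eq:Dc}
\rho+\sum_{i\in B}\min\{c,m_i\}-W(N)\leq D\rho,
\end{equation}
and put $\beta=\beta(D)$. There are a core vector $\bar y$ and $\tau\in[0,c]$ such that $x_s=\rho$ and $x_i=\max\{\beta\bar y_i,\min\{\tau,m_i\}\}$ define a division with $x\geq\beta\bar y$, with $x_i\leq\min\{c,m_i\}$ for every buyer, and with
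\begin{equation}\label{eq:goal}
\rho+\sum_{i\in B}(x_i-t)^+\leq R(t)\qquad\text{for every }t\in[0,c].
\end{equation}
\end{proposition}

\begin{proof}
For $t\in[0,c]$, let
\[
u(t)=\sum_{i\in B}\big(\min\{c,m_i\}-\min\{t,m_i\}\big).
\]
This function is continuous and nonincreasing, and $u(c)=0$. Monotonicity of $R$, \eqref{eq:Rlower} and \eqref{eq:Dc} give \eqref{eq:hyp}. Moreover, for $t,t'\in[0,c]$,
\begin{equation}\label{eq:slice}
\sum_{i\in B}\big(\min\{t',m_i\}-t\big)^+=\big(u(t)-u(t')\big)^+ .
\end{equation}
Indeed, both sides vanish if $t'\leq t$. If $t'>t$, the $i$th summand equals $\min\{t',m_i\}-\min\{t,m_i\}$.

If $D\rho=0$, then \eqref{eq:Dc} forces $y_i^c=\min\{c,m_i\}$ for every buyer. Take $x=\bar y=y^c$ and $\tau=c$. By \eqref{eq:slice}, the left side of \eqref{eq:goal} is $\rho+u(t)$, which is at most $R(t)$ by \eqref{eq:hyp}. From now on assume $D,\rho>0$.

\emph{Step 1: the floors.} Take $T$ from Lemma~\ref{lem:two} and let $\bar y=\E[y^T]$. This is a core vector because the core is convex. We have $\beta\bar y_s=\beta\,\E[R(T)]\leq\rho$. For each buyer put $f_i=\beta\bar y_i$, so that $f_i\leq\min\{c,m_i\}$. For $t\in[0,c]$,
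\[
(f_i-t)^+\leq\beta(\bar y_i-t)^+\leq\beta\,\E\big[(y_i^T-t)^+\big]\leq\beta\,\E\big[(\min\{T,m_i\}-t)^+\big].
\]
The three steps use $\beta t\leq t$, convexity and Lemma~\ref{lem:basic}. Summing, and applying \eqref{eq:slice} and \eqref{eq:two}, we obtain
\begin{equation}\label{eq:floors}
\rho+\sum_{i\in B}(f_i-t)^+\leq R(t)\qquad\text{for every }t\in[0,c].
\end{equation}

\emph{Step 2: levelling.} The total
\[
\rho+\sum_{i\in B}\max\big\{f_i,\min\{\tau,m_i\}\big\}
\]
is continuous in $\tau$. At $\tau=0$ it is at most $R(0)=W(N)$, by \eqref{eq:floors}. At $\tau=c$ it is at least $W(N)$, by \eqref{eq:Rlower}. Choose $\tau$ so that it equals $W(N)$. The resulting $x$ is a division with $x\geq\beta\bar y$ and $x_i\leq\min\{c,m_i\}$.

\emph{Step 3: verification of \eqref{eq:goal}.} If $t\geq\tau$, then $(x_i-t)^+=(f_i-t)^+$ for every buyer, and \eqref{eq:floors} applies. If $t<\tau$, then $\min\{x_i,t\}=\min\{m_i,t\}$ for every buyer. Hence, by \eqref{eq:Rlower},
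\[
\rho+\sum_{i\in B}(x_i-t)^+=W(N)-\sum_{i\in B}\min\{m_i,t\}\leq R(t).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Apply Proposition~\ref{prop:construct} with $c=\sigma$ and with $D$ equal to the gap. Lemma~\ref{lem:revenue} gives $\rho=\sigma$, so \eqref{eq:Dc} holds with equality. We obtain a division of the form \eqref{eq:formula} that satisfies (iii) and $x\geq\beta\bar y$. Therefore $x(C)\geq\beta\bar y(C)\geq\beta W(C)$ for every $C$, which is (ii).

For (i), let $y$ be any core vector. If $t\geq\sigma$, then $\Delta_t(x)=0\leq\Delta_t(y)$. If $0\leq t<\sigma$, then \eqref{eq:goal} and \eqref{eq:Rupper} give
\[
\Delta_t(x)=\sigma-t+\sum_{i\in B}(x_i-t)^+\leq R(t)-t\leq y_s-t+\sum_{i\in B}(y_i-t)^+\leq\Delta_t(y).
\]
By Fact~\ref{fact:lorenz}, $x$ Lorenz dominates $y$. Finally, in an auction \eqref{eq:gapbound} gives $\beta\geq\beta(1)=3/4$.
\end{proof}

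\begin{proof}[\textbf{Proof of Corollary~\ref{cor:buyers}}]
Take $c=\max_{i\in B}m_i$. By Lemma~\ref{lem:basic}, $R(c)$ is the minimum core revenue. By \eqref{eq:nodeficit}, condition \eqref{eq:Dc} holds with $D=1$. Proposition~\ref{prop:construct} gives a $3/4$-stable division $x$ with this revenue and with $x_i\leq m_i$. For every core vector $y$ and every $t\in[0,c]$, inequalities \eqref{eq:goal} and \eqref{eq:Rupper} give
\[
\sum_{i\in B}\min\{x_i,t\}\geq W(N)-R(t)\geq\sum_{i\in B}\min\{y_i,t\}.
\]
The claim follows because the $k$ smallest components of a vector $z\in[0,c]^B$ have sum $\max_{t\in[0,c]}\{\sum_{i\in B}\min\{z_i,t\}-(n-k)t\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Attaining the trade-off}

Take $x$ and $\bar y$ from Theorem~\ref{thm:main}. Since $\beta(\cdot)$ is decreasing, $x\geq\beta\bar y$. Hence $M_k(\bar y)\leq M_k(x)/\beta\leq M_k(y)/\beta$ for every $k$ and every core vector $y$. For $\lambda\in[0,1]$, put $\gamma=1-\lambda+\lambda/\beta$. The division $(1-\lambda)x+\lambda\bar y$ is $\gamma$-fair because each $M_k$ is convex. It is at least $\gamma\beta\bar y$ in every component, so it is $\gamma\beta$-stable. As $\lambda$ varies, $\gamma$ covers $[1,1/\beta]$. This proves (i).

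\subsection{The worst case}

Let $\theta$ be as in \eqref{eq:beta}, and put $\Lambda=D+\sqrt D$. Note that
\[
(1-\theta)\Lambda=\sqrt D\qquad\text{and}\qquad(1-\theta)(1+\sqrt D)=1.
\]
Take an integer $q\geq2$ with $\Lambda/q\leq\min\{1,D\}$, and let $h=\lceil\theta q\rceil$ and $\theta_q=h/q$. The buyers are as follows.
\begin{itemize}
\item A set $L$ of $q$ large buyers. Each wants her own good and values it at $a_i=\Lambda/q$.
\item A set $P$ of $q^2$ small buyers. Each wants her own good and values it at $a_i=D/q^2$.
\item A package buyer $g$. She has value $D$ for any bundle containing all the small buyers' goods and at least $h$ of the large buyers' goods, and value zero otherwise.
\item Two buyers $e_1,e_2$, who do not value any of these goods.
\end{itemize}
Set $a_g=a_{e_1}=a_{e_2}=0$. The surplus from these goods is $U_0(S)=a(S)$ if $g\notin S$, and
\[
U_0(S)=\max\Big\{a(S),\ D+\frac\Lambda q\min\{|S\cap L|,\,q-h\}\Big\}\qquad\text{if }g\in S.
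\]
The second term is at most $D+(1-\theta)\Lambda=\Lambda$. Consequently $U_0(B)=\Lambda+D$, and
\begin{equation}\label{eq:U0}
U_0(S)\leq D+a(S\cap L),\qquad U_0(S)\leq\Lambda+a(S\cap P)\qquad\text{for every }S\subseteq B.
\end{equation}

If $D\leq1$, add one more good, which $e_1$ and $e_2$ each value at $1-D$ and nobody else wants. This defines an auction. If $D>1$, instead give the seller a fixed cost $D-1$ of trading, so that $U(S)=(U_0(S)+1-D)^+$. In both cases,
\begin{equation}\label{eq:U}
U(S)\leq(U_0(S)+1-D)^+,\qquad\text{with equality if $S$ contains $e_1$ or $e_2$}.
\end{equation}
In particular $W(N)=1+\Lambda$.

Let $y'$ give the seller $1$, each large buyer her value, and everyone else zero. Let $y''$ give the seller $1+\sqrt D$, each small buyer her value, and everyone else zero.

\begin{claim}
Both $y'$ and $y''$ are core vectors, and the gap is $D$.
\end{claim}

\begin{proof}
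Both vectors are divisions. They give the coalition $\{s\}\cup S$ the amounts $1+a(S\cap L)$ and $1+\sqrt D+a(S\cap P)$ respectively. By \eqref{eq:U0} and \eqref{eq:U}, each is at least $U(S)$.

We have $m_g=m_{e_1}=m_{e_2}=0$ and $W(\{s,g,e_1\})=1$. Thus the seller receives at least $1$ in every core vector. The largest component of $y'$ is $1$, so $\sigma=1$. For $i\in L\cup P$ we have $a_i\leq D$, so $U_0(B\setminus\{i\})=\Lambda+D-a_i$ and $m_i=a_i\leq1$. The gap is therefore $1+(\Lambda+D)-(1+\Lambda)=D$.
\end{proof}

\begin{claim}
There are numbers $b_q\to\beta$ such that every $\gamma$-fair and $\alpha$-stable division of this game satisfies $\alpha\leq\gamma b_q$.
\end{claim}

\begin{proof}
Let $x$ be such a division. Put $C_0=\{s,g,e_1\}$, and let $C$ consist of $C_0$ and the $q-h$ large buyers who are poorest under $x$. Then $W(C)=1+(1-\theta_q)\Lambda$, while
\begin{align*}
x(C)&\leq x(C_0)+(1-\theta_q)\,x(L)\\
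&=\theta_q\,x(C_0)+(1-\theta_q)\,x(C_0\cup L)\\
&\leq\gamma\big[\theta_qM_3(y')+(1-\theta_q)M_{q+3}(y'')\big].
\end{align*}
Hence $\alpha\leq\gamma b_q$, where
\[
b_q=\frac{\theta_q\,(1+2\Lambda/q)+(1-\theta_q)\big(1+\sqrt D+(q+2)D/q^2\big)}{1+(1-\theta_q)\Lambda}.
\]
As $q\to\infty$, we have $\theta_q\to\theta$ and $b_q\to(\theta+1)/(1+\sqrt D)=1-\theta^2=\beta$.
\end{proof}

Taking $q$ large proves (ii). For the last sentence of the theorem, set $D=1$. Necessity follows from (ii). Sufficiency follows from \eqref{eq:gapbound} and (i), applied with $\min\{\gamma,4/3\}$ in place of $\gamma$.\qed

\section{Proof of Theorem~\ref{thm:sellers}}\label{app:sellers}

\subsection{The guarantee}

Let $M_k^*$ be the minimum of $M_k$ over the core. The sequence $M_k^*$ is positive and nondecreasing. It is also concave in $k$, being a minimum of concave sequences. As in Lemma~\ref{lem:basic}, every core vector satisfies $y_j\leq m_j$ for every player $j$.

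\begin{lemma}\label{lem:sellers}
Some core vector $\bar y$ satisfies $M_k(\bar y)\leq\frac12(\sqrt d+5)M_k^*$ for every $k$.
\end{lemma}

\begin{proof}
Let $y^{(1)}$ and $y^{(d)}$ be core vectors that minimise $M_1$ and $M_d$. Put $r=M_d^*/M_1^*\in[1,d]$, $p=r-1$ and $p'=d/r-1$. Then $pp'=d+1-(r+d/r)\leq(\sqrt d-1)^2$. If $d>1$, let $\lambda=p/(p+p')$; if $d=1$, let $\lambda=0$. Define $\bar y=\lambda y^{(1)}+(1-\lambda)y^{(d)}$. For $1\leq k\leq d$,
\[
M_k(\bar y)\leq\lambda kM_1^*+(1-\lambda)M_d^*.
\]
At both $k=1$ and $k=d$, the ratio of the right side to $M_k^*$ is
\[
1+\frac{pp'}{p+p'}\leq1+\frac{\sqrt{pp'}}2\leq\frac{\sqrt d+1}2,
\]
where the first fraction is read as zero if $d=1$. The right side is affine in $k$ and $M_k^*$ is concave. Therefore
\begin{equation}\label{eq:smallk}
M_k(\bar y)\leq\tfrac12(\sqrt d+1)M_k^*\qquad\text{for }1\leq k\leq d.
\end{equation}

Now let $k>d$. Fix an efficient allocation $X^*$, and put $a_i=v_i(X_i^*)$ for buyers and $a_j=0$ for sellers. Every core vector $y$ satisfies $y_i\leq m_i\leq a_i$ for every buyer, and $\sum_{i\in B}(a_i-y_i)=y(\mathcal S)$. It follows that $M_k(a)\leq M_k(y)+y(\mathcal S)\leq2M_k(y)$, and so $M_k(a)\leq2M_k^*$. Using \eqref{eq:smallk} and $M_d^*\leq M_k^*$, we conclude that
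\[
M_k(\bar y)\leq\bar y(\mathcal S)+M_k(a)\leq M_d(\bar y)+2M_k^*\leq\tfrac12(\sqrt d+5)M_k^*.\qedhere
\]
\end{proof}

Let $\alpha=2/(\sqrt d+5)$ and $f=\alpha\bar y$. Define $x_j=\max\{f_j,\min\{\tau,m_j\}\}$ for every $j\in N$. The total is $\alpha W(N)\leq W(N)$ at $\tau=0$. For large $\tau$ it is $\sum_{j\in N}m_j\geq\bar y(N)=W(N)$. Choose $\tau$ so that $x$ is a division. Then $\alpha\bar y_j\leq x_j\leq m_j$ for every $j$, so $x$ is $\alpha$-stable.

Let $y$ be a core vector. Lemma~\ref{lem:sellers} and Fact~\ref{fact:lorenz} give $\Delta_t(f)\leq\Delta_t(y)$ for every $t\geq0$. If $t\geq\tau$, then $\Delta_t(x)=\Delta_t(f)\leq\Delta_t(y)$. If $t<\tau$, then
\[
\Delta_t(x)=W(N)-\sum_{j\in N}\min\{m_j,t\}\leq W(N)-\sum_{j\in N}\min\{y_j,t\}=\Delta_t(y).
\]
Thus $x$ is fair, which proves (i).

\subsection{The upper bound}

We use a glove market \citep{shapley1969} with traders of unequal size. Let $h=\lceil\sqrt d\rceil\leq d$, and let $q$ be a positive integer. Each seller owns $q$ identical units. One buyer, $g$, values each of her first $hq$ units at 1 and further units at zero. Each of $(d-h)q$ other buyers wants one unit, at value 1. A coalition's value is the smaller of its supply and its demand, and both equal $dq$ for the grand coalition. Hence the core contains the division $y'$ that pays each seller her supply, and the division $y''$ that pays each buyer her demand.

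If $x$ is fair, then
\[
x_g\leq M_1(y')=q,\qquad x_g+x(\mathcal S)\leq M_{d+1}(y'')\leq hq+d.
\]
Let $C$ consist of $g$ and the $h$ sellers who are poorest under $x$. Then $W(C)=hq$, and
\[
x(C)\leq x_g+\frac hd\,x(\mathcal S)\leq\Big(1-\frac hd\Big)q+\frac hd\,(hq+d).
\]
Therefore
\[
\frac{x(C)}{W(C)}\leq\frac1h+\frac{h-1}d+\frac1q .
\]
Since $h-1<\sqrt d\leq h$, the right side is less than $2/\sqrt d$ for large $q$. This proves (ii).\qed

\end{document}
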